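# DIRECT PROOFS OF TWO CONJUGACY THEOREMS OF ROCKAFELLAR

Claude

*Autonomous unpublished manuscript*

A short proof is given of Rockafellar's formula for the conjugate, on the full dual of $L_n^\infty$, of the integral of a normal convex integrand. The hypotheses are his: the measure is σ-finite, and the integrand and its conjugate each satisfy a summability condition. The proof applies the monotone convergence theorem to one explicit sequence. A similar argument proves his integral representation of the conjugate on a space of measures, again under his hypotheses: a compact base space, a measure of full support, fully lower semicontinuous domains with nonempty interior, and local summability. Neither proof uses a selection theorem or a rule for interchanging supremum and integral.

**1. Introduction.** Let $(T,\mathscr T,dt)$ be a σ-finite measure space. Consider the functional

$$I_f(u)=\int_T f(t,u(t))\,dt \tag{1.1}$$

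on the space $L_n^\infty(T)$ of essentially bounded measurable functions from $T$ to $R^n$. Throughout, $f$ is a *normal convex integrand* in the sense of [8, 10]. This means that

(a) each $f_t=f(t,\cdot)$ is a lower semicontinuous convex function from $R^n$ to $R\cup\{+\infty\}$ whose domain $D(t)=\{x\mid f(t,x)<+\infty\}$ is nonempty;

(b) there are measurable functions $z_1,z_2,\ldots$ from $T$ to $R^n$ such that each $f(t,z_j(t))$ is measurable in $t$ and, for every $t$, the points $z_j(t)$ lying in $D(t)$ are dense in $D(t)$.

The conjugate integrand is $f^*(t,y)=\sup_x\{\langle x,y\rangle-f(t,x)\}$. An integral functional is called *well-defined* if the function being integrated is always measurable and has a summable minorant.

By the decomposition of Yosida and Hewitt [12], in the form given in [10, §2], each $v\in L_n^\infty(T)^*$ has a unique expression

$$v(u)=\int_T\langle u(t),u^*(t)\rangle\,dt+v_s(u), \tag{1.2}$$

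with $u^*\in L_n^1(T)$ and $v_s$ *singular*. Singularity means that, for a finite measure $\tau$ equivalent to $dt$, there are measurable sets $S$ with $\tau(T\setminus S)$ arbitrarily small such that $v_s$ annihilates the functions vanishing outside $S$. By taking finite unions we obtain measurable sets $S_1\subset S_2\subset\cdots$, covering almost all of $T$, such that

$$v_s(u)=0\quad\text{whenever $u$ vanishes outside some }S_k. \tag{1.3}$$

The basic theorem of Rockafellar's paper [10], its Theorem 1, expresses the conjugate

$$I_f^*(v)=\sup\{v(u)-I_f(u)\mid u\in L_n^\infty(T)\}$$

in terms of $u^*$ and $v_s$. His proof has two stages. The case $v_s=0$ is taken from [8, Theorem 2]. It is an instance of the interchange rule [11, Theorem 14.60], whose usual proof selects measurably from level sets of the integrand. The singular term is then separated by splitting $T$ and estimating the errors. The short proof of Pennanen and Perkkiö [5, Lemma 13 and Theorem 14], which covers more general spaces, handles the second stage with approximate subgradients and still relies on the first.

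In §2 one construction replaces both stages. At each $t$ we take the best of finitely many points $z_j(t)$, in such a way that the singular term stays constant while the integrand increases to $f^*(t,u^*(t))$. The case $v_s=0$ is thus part of the conclusion. The ingredients have precedents. The use of (b) to compute $f^*$ goes back to [8], and keeping a function fixed outside $S_k$ is an idea of [10]. Taking successive maxima is the standard device behind essential suprema and interchange rules for decomposable or directed families; compare [3, 4].

In §3 we prove the other principal result of [10], its Theorem 5, which concerns continuous functions. The original proof passes through all five other theorems of that paper. It uses $L_n^\infty(T)^*$, Fenchel duality, Lusin's theorem, and both measurable and continuous selections. Bouchitté and Valadier [2] obtain such representations from a general interchange theorem for families stable under partitions of unity. Perkkiö has proved more general versions, in [6] by the interchange rule and the theorems of Lusin and Michael, and in [7] by way of Theorem 4 of [10].

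From [2, 6] we borrow the use of a single dominating measure and the gluing of functions by partitions of unity. The simplification is that, under Rockafellar's hypotheses, it suffices to glue finitely many *constant* vectors, and outer regularity alone controls the error. This step is related to the familiar lemma on the supremum of a sequence of measures [1, Lemma 2.35]. We do not claim the extensions in [2, 5, 6, 7].

Besides elementary measure theory and finite partitions of unity, we use only textbook convexity: relative interiors, separation, subgradients and recession functions in $R^n$ [9], and the continuity of a convex function near a point where it is finite and locally bounded above.

**2. The conjugate on the dual of $L_n^\infty$.** For a set $C\subset L_n^\infty(T)$, write $\delta_C^*(v)=\sup\{v(u)\mid u\in C\}$.

THEOREM 1 ([10, Theorem 1]). *Suppose that $f(t,u(t))$ has a summable majorant for some $u\in L_n^\infty(T)$, and that $f^*(t,w(t))$ has a summable majorant for some $w\in L_n^1(T)$. Then $I_f$ is well-defined on $L_n^\infty(T)$, $I_{f^*}$ is well-defined on $L_n^1(T)$, and for every $v\in L_n^\infty(T)^*$, decomposed as in* (1.2),

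$$I_f^*(v)=I_{f^*}(u^*)+\delta_C^*(v_s), \tag{2.1}$$

*where $C=\{u\in L_n^\infty(T)\mid I_f(u)<+\infty\}$.*

The following lemma extracts from the definition of normality all that we need, including measurability.

LEMMA 1. *Let $F$ be a proper convex function on $R^n$, and let $Z$ be a dense subset of its domain. Then $\inf_W F=\inf_{W\cap Z}F$ for every open set $W$.*

*Proof.* Let $x\in W\cap\operatorname{dom}F$, and take $y$ in the relative interior of $\operatorname{dom}F$. For small $\lambda>0$, the point $x_\lambda=(1-\lambda)x+\lambda y$ lies in $W$ and in that relative interior, on which $F$ is continuous [9, Theorems 6.1 and 10.1]. Hence

$$\inf_{W\cap Z}F\le F(x_\lambda)\le(1-\lambda)F(x)+\lambda F(y).$$

Let $\lambda\downarrow0$. ∎

Apply the lemma to $f_t-\langle\cdot,y\rangle$ on $R^n$, and to the lower semicontinuous function $f_t$ on small balls. This gives

$$f^*(t,y)=\sup_j\,\{\langle z_j(t),y\rangle-f(t,z_j(t))\}, \tag{2.2}$$

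$$f(t,x)=\sup_k\,\inf_j\,\{f(t,z_j(t))\mid |z_j(t)-x|<1/k\}. \tag{2.3}$$

These operations are countable, so $f(t,u(t))$ and $f^*(t,u(t))$ are measurable whenever $u$ is.

*Proof of Theorem 1.* The hypotheses and the inequality $f(t,x)+f^*(t,y)\ge\langle x,y\rangle$ supply the summable minorants, so both functionals are well-defined. Also $C\ne\varnothing$. Put

$$g(t,x)=\langle x,u^*(t)\rangle-f(t,x).$$

For every $u\in L_n^\infty(T)$ we have

$$v(u)-I_f(u)=\int_T g(t,u(t))\,dt+v_s(u). \tag{2.4}$$

Since $g(t,x)\le f^*(t,u^*(t))$, taking the supremum over $u\in C$ gives the inequality $\le$ in (2.1).

Conversely, fix $\bar u\in C$. For $t\notin S_k$, set $u_k(t)=\bar u(t)$. For $t\in S_k$, let $u_k(t)$ be the first maximizer of $g(t,\cdot)$ in the finite list consisting of $\bar u(t)$ and those of $z_1(t),\ldots,z_k(t)$ which have norm at most $k$.

The function $u_k$ is measurable, being defined by finitely many comparisons of measurable functions, and it is essentially bounded. By (1.3), $v_s(u_k)=v_s(\bar u)$. The lists grow with $k$, and for almost every $t$ each $z_j(t)$ eventually appears. Hence (2.2) gives

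$$g(t,\bar u(t))\le g(t,u_k(t))\uparrow f^*(t,u^*(t))\quad\text{for almost every }t.$$

The function on the left is summable. By (2.4) and monotone convergence,

$$I_f^*(v)\ge\lim_k\,[v(u_k)-I_f(u_k)]=I_{f^*}(u^*)+v_s(\bar u).$$

Taking the supremum over $\bar u\in C$ completes the proof. ∎

**3. The conjugate on a space of measures.** Now let $T$ be a compact Hausdorff space, with $\mathscr T$ its Borel σ-field and $dt$ a finite regular measure. Let $C_n(T)$ be the space of continuous $R^n$-valued functions with the maximum norm. Its dual is the space $M_n(T)$ of finite regular $R^n$-valued Borel measures. Write $J_f$ for the integral (1.1) on $C_n(T)$, and put

$$E=\{u\in C_n(T)\mid J_f(u)<+\infty\},\qquad J_f^*(\mu)=\sup_{u\in C_n(T)}\Big\{\int_Tu\,d\mu-J_f(u)\Big\}.$$

The recession function $h(t,\cdot)$ of $f^*(t,\cdot)$ is the support function of $D(t)$ [9, Theorem 13.3]:

$$h(t,y)=\sup\{\langle x,y\rangle\mid x\in D(t)\}. \tag{3.1}$$

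The multifunction $D$ is *lower semicontinuous* if $\{t\mid D(t)\cap U\neq\varnothing\}$ is open for each open $U\subset R^n$. It is *fully lower semicontinuous* if it also has the following property: whenever $x_0$ and $t_0$ have neighborhoods $U$ and $V$ with $U\subset D(t)$ for a dense set of $t\in V$, the point $x_0$ lies in $\operatorname{cl}D(t_0)$.

THEOREM 2 ([10, Theorem 5]). *Suppose that every nonempty open subset of the compact space $T$ has positive measure, that $D$ is fully lower semicontinuous, and that each $D(t)$ has nonempty interior. Suppose also that $f(\cdot,x)$ is summable over an open set $V$ whenever some neighborhood of $x$ is contained in $D(t)$ for all $t\in V$.*

*Then $J_f$ is well-defined, convex and lower semicontinuous on $C_n(T)$. The interior of $E$ is the nonempty set*

$$E_0=\{u\in C_n(T)\mid u(t)\in\operatorname{int}D(t)\text{ for all }t\},$$

*and $J_f$ is continuous there. If $\mu\in M_n(T)$ has Lebesgue decomposition $d\mu=(d\mu/dt)\,dt+d\nu$, and $\theta\in M_1(T)$ is any nonnegative measure with $\nu\ll\theta$, then*

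$$J_f^*(\mu)=\int_Tf^*(t,d\mu/dt)\,dt+\int_Th(t,d\nu/d\theta)\,d\theta. \tag{3.2}$$

The role of the functions $z_j$ will be played by constants $x_i$, each available on an open set $V_i$. The next lemma provides them. Its two parts correspond to Lemma 2(a) of [10] and to estimates in the proof of Theorem 2 there.

LEMMA 2. *Under the hypotheses of Theorem 2, there are open sets $V_i\subset T$, open cubes $B_i\subset R^n$ with centers $x_i$, and summable functions $b_i:T\to[0,+\infty)$, $i=1,2,\ldots$, such that:*

(i) *for each $t$, the cubes $B_i$ with $t\in V_i$ have union $\operatorname{int}D(t)$, and their centers are dense in $D(t)$;*

(ii) *for $t\in V_i$, one has $f(t,x)\le b_i(t)$ on $B_i$ and $f(t,x)\ge-b_i(t)(1+|x|)$ on $R^n$.*

*Proof.* Write $Q(x,r)=x+[-r,r]^n$. Enumerate the pairs $(x_i,r_i)$ consisting of a rational vector and a positive rational number, and set

$$B_i=\operatorname{int}Q(x_i,r_i),\qquad V_i=\operatorname{int}\{t\mid Q(x_i,2r_i)\subset D(t)\}.$$

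Since $\operatorname{int}D(t)$ is dense in $D(t)$, (i) will follow once we show that $Q(x_i,2r_i)\subset\operatorname{int}D(t_0)$ implies $t_0\in V_i$. Under this inclusion, $D(t_0)$ meets each of the open sets

$$O_\sigma=\{y\mid\sigma_l(y-x_i)_l>2r_i\text{ for }l=1,\ldots,n\},\qquad\sigma\in\{-1,1\}^n.$$

By lower semicontinuity, so does $D(t)$ for all $t$ near $t_0$. If such a $D(t)$ omitted a point $z\in Q(x_i,2r_i)$, separation would give $w\ne0$ with $\langle w,y-z\rangle\le0$ for all $y\in D(t)$. This inequality fails on $O_\sigma$ when $\sigma$ is chosen with $\sigma_lw_l\ge0$ for all $l$. Hence $t_0\in V_i$.

For $t\in V_i$, let $a_i(t)$ be the largest value of $|f_t|$ at the center and vertices of $B_i$, and put $a_i=0$ elsewhere. This function is finite, and it is summable by hypothesis. For $t\in V_i$, convexity gives $f_t\le a_i(t)$ on $\operatorname{cl}B_i$. There is a subgradient of $f_t$ at the interior point $x_i$, and these bounds show that its norm is at most $2a_i(t)/r_i$. Therefore

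$$f(t,x)\ge-a_i(t)\,(1+2|x-x_i|/r_i)\quad\text{for all }x.$$

A suitable constant multiple of $a_i$ serves as $b_i$. ∎

*Proof of Theorem 2.* We first establish the assertions about $J_f$ and $E$. By (i) and compactness, $V_1,\ldots,V_{k_0}$ cover $T$ for some $k_0$. By (ii), $f(t,x)\ge-b(t)(1+|x|)$ everywhere, where $b=b_1+\cdots+b_{k_0}$ is summable. Thus $J_f$ is well-defined and convex, and Fatou's lemma shows that it is lower semicontinuous.

If $(\varphi_i)$ is a continuous partition of unity subordinate to this finite cover, then $\sum\varphi_ix_i\in E_0$, so $E_0\neq\varnothing$. The graph of any $u\in E_0$ is compact, hence covered by finitely many of the open sets $V_i\times B_i$. The same sets cover the graphs of all functions sufficiently close to $u$. By (ii), $J_f$ is bounded above near $u$. Consequently $u\in\operatorname{int}E$, and $J_f$ is continuous at $u$.

For the reverse inclusion we argue as in [10]. Let $u\in\operatorname{int}E$, and choose $r>0$ so that $u+x\in E$ for every vertex $x$ of $Q(0,2r)$. Then $Q(u(t),2r)\subset D(t)$ for almost every $t$, hence for a dense set of $t$. Given $t_0$, it follows that $U=\operatorname{int}Q(u(t_0),r)$ lies in $D(t)$ for a dense set of $t$ in the neighborhood $\{t\mid|u(t)-u(t_0)|<r\}$. Full lower semicontinuity gives $U\subset\operatorname{cl}D(t_0)$, so $u(t_0)\in\operatorname{int}D(t_0)$ by convexity. Thus $\operatorname{int}E=E_0$. Since the convex set $E$ lies in the closure of its nonempty interior,

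$$u(t)\in\operatorname{cl}D(t)\quad\text{for all }u\in E\text{ and }t\in T. \tag{3.3}$$

We turn to (3.2). Choose a Borel set $N$ of $dt$-measure zero on which $\nu$ is concentrated, and define the finite regular measure $d\rho=dt+1_N\,d\theta$. Then $d\mu=p\,d\rho$, where the Borel function $p:T\to R^n$ equals $d\mu/dt$ off $N$ and $d\nu/d\theta$ on $N$. Set

$$
g(t,x)=\begin{cases}\langle x,p(t)\rangle-f(t,x),&t\notin N,\\ \langle x,p(t)\rangle,&t\in N,\end{cases}
\qquad
m(t)=\begin{cases}f^*(t,p(t)),&t\notin N,\\ h(t,p(t)),&t\in N.\end{cases}
$$

The function $g(t,\cdot)$ is concave, and

$$\int_Tu\,d\mu-J_f(u)=\int_Tg(t,u(t))\,d\rho,\qquad u\in C_n(T). \tag{3.4}$$

By (ii), $g(\cdot,x_i)$ is finite and $\rho$-summable on $V_i$. For $k\ge k_0$, the function

$$m_k(t)=\max\{g(t,x_i)\mid i\le k,\ t\in V_i\}$$

is therefore finite and $\rho$-summable on $T$. By (i), Lemma 1 and (3.1), $m_k\uparrow m$ everywhere. In particular, $\int m\,d\rho$ is well-defined. It equals the right side of (3.2), because $d\nu/d\theta$ vanishes $\theta$-almost everywhere off $N$ and $h(t,0)=0$.

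For $u\in E$, the definition of $f^*$ together with (3.1) and (3.3) gives $g(t,u(t))\le m(t)$ for all $t$. Hence $J_f^*(\mu)\le\int m\,d\rho$ by (3.4).

For the opposite inequality, fix $k\ge k_0$ and $\varepsilon>0$. The Borel sets

$$A_i=\{t\in V_i\mid g(t,x_i)=m_k(t)\},\qquad i\le k,$$

cover $T$. The function $m_k-g(\cdot,x_i)$ is nonnegative and $\rho$-summable on $V_i$, and it vanishes on $A_i$. By outer regularity of $\rho$ and absolute continuity of the integral, there are open sets $W_i$ with $A_i\subset W_i\subset V_i$ and

$$\int_{W_i}[m_k(t)-g(t,x_i)]\,d\rho<\varepsilon/k. \tag{3.5}$$

Take a continuous partition of unity $(\varphi_i)$ subordinate to $W_1,\ldots,W_k$, and let $u=\sum\varphi_ix_i$. Concavity gives

$$m_k(t)-g(t,u(t))\le\sum_{i:\,t\in W_i}\varphi_i(t)\,[m_k(t)-g(t,x_i)].$$

Integrating, and using (3.4), (3.5) and $\varphi_i\le1$, we obtain

$$J_f^*(\mu)\ge\int_Tm_k\,d\rho-\varepsilon.$$

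Let $\varepsilon\downarrow0$ and $k\to\infty$. Monotone convergence yields $J_f^*(\mu)\ge\int m\,d\rho$, which proves (3.2). ∎

REMARK. As in [10], one may replace the Borel σ-field in Theorem 2 by its completion for $dt$. Enlarge the Borel null set $N$ so that the countably many functions $f(\cdot,x_i)$ are Borel on $T\setminus N$. Then $m_k$, $m$ and $A_i$ are still Borel. The rest of the proof is unchanged, with integrals over $T\setminus N$ taken in the completed measure.
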